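# REMOVING SELECTION BIAS VIA A SOCIAL NETWORK: THE MINIMAX RATE AT EVERY DENSITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Users choose which products to rate, so observed ratings are biased. A social network carries information about the latent tastes behind this choice. We determine how much of the bias the network can remove. For a random dot product graph of unknown and unrestricted dimension, we obtain the minimax risk for a product's population mean rating, up to constants, at every network density. If $n$ users have expected degrees of order $\Delta$, the rating is linear in the latent position, and the observation probability is an arbitrary function of that position bounded away from zero, then the squared-error risk is $(\log\log n/\log n)^3$ for fixed $\Delta$ and $1/(\sqrt\Delta\log^2n)$ for $\Delta\ge\log^2n$. The general rate is doubly robust, and it gives the exact degree at which root-$n$ estimation becomes possible. The optimal estimator counts paths and never embeds the network. The matching lower bound expands the Fisher information of the whole network along trails.

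*Key words and phrases:* Double robustness, minimax rate, missing data, polynomial approximation, random dot product graph, social network.

## 1. Introduction

A platform deciding whether to recommend a product needs to know how its users as a whole would rate it. It sees only the users who chose to give a rating, and the tastes that drive this choice also drive the rating.

The usual correction weights each rating by an estimated inverse observation probability (Schnabel et al. (2016)). These probabilities can be learned from observed covariates (Mao, Chen, and Wong (2019)), or from low-rank structure when every user rates many products (Ma and Chen (2019); Chen et al. (2026)).

Wang, Shen, and Jiang (2023) proposed to take the covariates from a social network. In their MCNet model, one latent position governs a user's friendships, ratings, and willingness to rate. Their theory assumes a fixed latent dimension, root-$n$ estimates of the observation probabilities, and an eigenvalue condition that forces the mean degree to be of order $n$. In their Douban and Yelp data, the mean degree is below three. It is natural to ask what a network can deliver without these assumptions.

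Most related work first estimates the latent positions, or a substitute for them, and then adjusts (Veitch, Wang, and Blei (2019); Auerbach (2022); McFowland and Shalizi (2023); Hayes, Fredrickson, and Levin (2025)). For network regression, Le and Li (2022) require degrees above $\sqrt n$, or $\log n$ under a parametric network model, and Li, Chakraborty, and Lunde (2025) require diverging degrees. Sparse networks have been treated using negative controls with a completeness condition (Egami and Tchetgen Tchetgen (2024)), and using structural assumptions on homophily (Starck (2025)). These results give sufficient conditions for particular procedures. Minimax rates for a mean with missing outcomes are available when the covariates are observed (Robins et al. (2017)). We know of no counterpart when they are seen only through a network.

This article gives that counterpart, and makes four contributions. (1) We find the minimax rate, including all logarithmic factors, for degrees ranging from vanishing to order $n$. (2) The rate covers smoothness and misspecification of both the rating model and the missingness model, and it yields a necessary and sufficient degree for root-$n$ estimation. (3) We prove a dimension-free variance bound for combinations of long path counts. (4) We give a lower-bound method that treats sparse and dense networks together.

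Several ingredients come from earlier work. The closest in technique is Kong and Valiant (2018), who combine chain U-statistics with polynomial approximation to estimate explained variance from observed covariates; see also Wu and Yang (2016) and Robins et al. (2017). Self-avoiding paths are used for community detection by Massoulié (2014) and Hopkins and Steurer (2017). Our adaptive polynomial is a form of partial least squares (Blanchard and Krämer (2016)), analyzed by removing outlying eigenvalues as in Axelsson and Lindskog (1986). The lower bound uses the tridiagonal matrices familiar from optimization lower bounds (Nesterov (2004)) and adapts the random-walk representation of Brydges, Fröhlich, and Spencer (1982). Its use of an auxiliary complete-data variable resembles the dual certificates of Sohn and Wein (2025).

Section 2 introduces the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material, which follows Section 4.

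## 2. Methodology

### 2.1 Notation

Let $\mathbb H$ be a real separable Hilbert space, and write $(n)_k=n(n-1)\cdots(n-k+1)$. The coefficient of $t^k$ in a polynomial $p$ is $p_k$. Unless stated otherwise, the positive constants $c,C,n_0$, and those implicit in $\asymp$, depend only on the quantities $\theta_L,s_1,s_2,R$ of Section 3.

For an integer $J\ge0$, define the polynomial $q_J$ of degree $J$ by
$$q_J(\sin^2\varphi)=\frac{\sin\{(2J+1)\varphi\}}{(2J+1)\sin\varphi}=\frac1{2J+1}\sum_{k=-J}^Je^{2\mathrm ik\varphi}.\tag{2.1}$$
Then $q_J(0)=1$. For $t\in[0,1]$, we have $|q_J(t)|\le1$ and $\sqrt t\,|q_J(t)|\le1/(2J+1)$.

### 2.2 The Model

Fix a product. User $i$ has a latent position $X_i\in\mathbb H$, a rating $Y_i$, and an indicator $W_i$ that the rating is observed. The triples $(X_i,W_i,Y_i)$, $i\le n$, are independent and identically distributed. Given the triples, the connections $M_{ik}=M_{ki}$, $i<k$, are independent, with
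$$\Pr(M_{ik}=1)=\frac\Delta n\langle X_i,X_k\rangle,\tag{2.2}$$
where $\Delta\in(0,n]$ is known. We observe $\mathbf M$ and $(W_i,W_iY_i)_{i\le n}$. The target is $\mu=E(Y)$.

Write $m(x)=E(Y\mid X=x)$ and $\theta(x)=\Pr(W=1\mid X=x)$. Both functions are unknown, as is the law $F$ of $X$. With $m(x)=\langle x,\beta\rangle$, this is a random-design version of one column of the MCNet model. The part of its low-rank term that cannot be predicted from $X$ acts as noise here.

Let $L^2$ have the inner product $\langle f,g\rangle=E\{\theta(X)f(X)g(X)\}$. Define $V:\mathbb H\to L^2$ by $(V\beta)(x)=\langle x,\beta\rangle$, and put
$$T=VV^*,\qquad\Sigma=V^*V=E(W\,X\otimes X),\qquad f_1=m,\qquad f_2=1/\theta .$$
Then $\mu=\langle f_2,f_1\rangle$.

### 2.3 Estimation

Let $Z_{1i}=W_iY_i$ and $Z_{2i}=1$. For $j,j'\in\{1,2\}$ and $k\ge1$, define
$$S_k^{jj'}=\frac{(n/\Delta)^k}{(n)_{k+1}}\sum_{i_0,\dots,i_k\text{ distinct}}Z_{ji_0}M_{i_0i_1}W_{i_1}M_{i_1i_2}\cdots W_{i_{k-1}}M_{i_{k-1}i_k}Z_{j'i_k}.\tag{2.3}$$
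This is a weighted count of the paths whose interior vertices are raters. For a polynomial $p$, let $S^{jj'}(p)=\sum_{k\ge1}p_kS_k^{jj'}$. The conditions in Section 3 give $E(Z_jX)=V^*f_j$, and hence
$$E\,S^{jj'}(p)=\langle f_j,\{p(T)-p(0)\}f_{j'}\rangle.\tag{2.4}$$
Thus paths estimate $\langle f_2,T^kf_1\rangle$ for every $k\ge1$, and $\mu$ is the missing value at $k=0$. If $r(0)=1$, the estimator $-S^{21}(r)$ has bias $-\langle f_2,r(T)f_1\rangle$.

To control its variance, set
$$h=(8/\Delta)^{1/4},\qquad\mathcal C=\{w\in\mathbb C:\operatorname{dist}(w,[-1,1])=h\},\qquad d\nu=h^{-2}|w|\,|dw|,$$
and let $\|p\|_\nu^2=\int_{\mathcal C}|p(w^2)|^2d\nu$. Let $\kappa=\lceil2(s_1+s_2)\rceil+1$, and let $c_0>0$ be a small constant depending only on $\kappa$. The quantity $\ell$ is defined in (3.1).

**Algorithm 1** Path adjustment.

1. If $\Delta>\log^2n$, set $J=\lceil c_0\ell/h\rceil$ and $\widehat r(t)=q_J(t/4)^\kappa$.
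2. If $\Delta\le\log^2n$, set $J=\lfloor c_0\log n/\log(e+\Delta^{-1/2}\log n)\rfloor$. Let $\mathcal A$ be the set of real polynomials $r$ with
$$r(0)=1,\qquad\deg r\le\kappa J(2+h^{-2}),\qquad\|r\|_\nu^2\le n^{1/4}.$$
For $j=1,2$, let $\widehat r_j$ minimize $S^{jj}(r^2)$ over $\mathcal A$. Set $\widehat r=\widehat r_1\widehat r_2$.
3. Return $\widehat\mu=-S^{21}(\widehat r)$.

For bounded $\Delta$, the paths used have length $O(\log n/\log\log n)$, so their expected number is at most $n^{1+o(1)}$. Step 2 then consists of two trust-region problems of dimension $O(\log n)$, which can be solved efficiently (Moré and Sorensen (1983)).

## 3. Main Results

We use the following conditions.

**(C1)** $X$ takes values in a set on which $0\le\langle x,x'\rangle\le1$ for all $x,x'$.

**(C2)** $\Pr(W=1\mid X,Y)=\theta(X)\ge\theta_L$, for a constant $\theta_L\in(0,1)$.

**(C3)** $E(Y^2\mid X)\le1$.

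**(C4)** For $j=1,2$, there is $g_j\in L^2$ with $\|g_j\|\le R$ and $\|f_j-T^{s_j}g_j\|\le R\delta_j$. Here $s_1,s_2\ge1/2$ and $R\ge(2/\theta_L)^{s_2+1}$ are constants, while $\delta_1,\delta_2\in[0,1]$ may depend on $n$.

Condition (C1) implies $\operatorname{tr}(T)\le1$. It does not restrict the dimension or bound any eigenvalue from below. Condition (C2) is the missingness mechanism of MCNet, without a model for $\theta$.

In (C4), the functions $T^{1/2}g$ with $\|g\|\le R$ are exactly the linear functions $\langle\cdot,\beta\rangle$ with $\|\beta\|\le R$. A larger $s_j$ concentrates $\beta$ on the leading directions of the network, and $\delta_j$ measures misspecification. When $\delta_j=1$, nothing is assumed about $f_j$, because $\|f_1\|\le1$ and $\|f_2\|\le\theta_L^{-1/2}$.

Put $\varepsilon(t)=(t^{s_1}+\delta_1)(t^{s_2}+\delta_2)$ and $\eta=1/(1+\sqrt\Delta)$, and define
$$\ell=\log\{e+n\varepsilon(\eta)^2\},\qquad L=\max\Big\{1,\frac{\ell}{\log(e+\ell/\sqrt\Delta)}\Big\},\qquad\tau=\frac1{L^2(L+\sqrt\Delta)}.\tag{3.1}$$
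Since $1\le L\le\ell$, we have $\eta\ell^{-3}\le\tau\le\eta$. The next three results hold for all $n\ge n_0$, $\Delta\in(0,n]$, and $\delta_1,\delta_2\in[0,1]$.

**Lemma 3.1.** *Under Conditions (C1)–(C4), every real polynomial $p$ of degree at most $n^{1/3}$ satisfies*
$$\{\operatorname{var}S^{jj'}(p)\}^{1/2}\le\frac C{\sqrt n}\Big\{1+\frac{\min(\delta_j,\delta_{j'})}h\Big\}\int_{\mathcal C}|p(w^2)|\,d\nu .$$

The bound involves only the values of $p$ near $[0,1]$. It therefore captures the cancellation between path counts of different lengths, even when the coefficients of $p$ are very large.

**Theorem 3.1.** *Under Conditions (C1)–(C4), $E(\widehat\mu-\mu)^2\le C\{n^{-1}+\varepsilon(\tau)^2\}$.*

Let $\mathcal R_n=\inf_{\widetilde\mu}\sup E(\widetilde\mu-\mu)^2$. The infimum is over all estimators, and the supremum is over all laws satisfying (C1)–(C4).

**Theorem 3.2.** *The bound in Theorem 3.1 is optimal:*
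$$\boxed{\ \mathcal R_n\asymp\frac1n+(\tau^{s_1}+\delta_1)^2(\tau^{s_2}+\delta_2)^2.\ }$$
*The lower bound already holds with $Y\in\{-1,1\}$ and latent dimension $4\lceil L\rceil+1=O(\log n)$.*

For linear ratings and unrestricted missingness, $\ell\asymp\log n$, and we obtain the following.

**Corollary 3.1.** *If $s_1=1/2$, $\delta_1=0$, and $\delta_2=1$, then $\mathcal R_n\asymp\tau$. In particular,*
$$\mathcal R_n\asymp\begin{cases}\{\log(1/\Delta)/\log n\}^3,&1/n\le\Delta\le1/\log n,\\[2pt](\log\log n/\log n)^3,&1/\log n\le\Delta\le\log n,\\[2pt]1/(\sqrt\Delta\,\log^2n),&\log^2n\le\Delta\le n.\end{cases}$$
*Uniformly consistent estimation is possible if and only if $\Delta\ge n^{-o(1)}$.*

The inequalities $\eta\ell^{-3}\le\tau\le\eta$ show that $n\varepsilon(\tau)^2$ is bounded exactly when $n\varepsilon(\eta)^2$ is. This locates the parametric regime.

**Corollary 3.2.** *Suppose each $\delta_j$ is zero or one, and not both are one. Let $s$ be the sum of the $s_j$ for which $\delta_j=0$. Then $\mathcal R_n=O(1/n)$ if and only if $\liminf\Delta/n^{1/s}>0$.*

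For example, if $m$ and $1/\theta$ are only known to be linear, then $s=1$, and root-$n$ estimation requires a dense network. Our last result concerns a fixed dimension.

**Theorem 3.3.** *In the setting of Corollary 3.1, fix $\Delta>0$ and let $\mathbb H=\mathbb R^d$. Constants may now also depend on $\Delta$, $d$, and $c_*$.*

*(a) Over the laws for which the smallest eigenvalue of $E(XX^{\mathrm T})$ is at least $c_*>0$, the minimax risk is $O(1/n)$.*

*(b) Without that restriction, and for $d\ge5$, the minimax risk lies between $cn^{-4/d}$ and $Cn^{-1/(8d)}$.*

**Remark 1.** Theorem 3.3(a) gives the parametric rate for $\mu$ without the dense network or the estimated observation probabilities that MCNet assumes. Part (b) shows that an eigenvalue condition is needed for this rate. In unrestricted dimension, even a dense network permits only a root mean squared error of order $n^{-1/4}/\log n$. With observed positions, balancing weights attain the root-$n$ rate for linear $m$ (Hirshberg, Maleki, and Zubizarreta (2019)), so the slow rates are the cost of seeing $X$ through a network.

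**Remark 2.** Spectral methods recover the components of a graphon above the Kesten–Stigum level, which is of order $\Delta^{-1/2}$ (Abbe, Li, and Sly (2023)). Theorem 3.2 shows that bias can be removed down to the smaller eigenvalue $\tau$, and no further. The product form parallels the structure-agnostic rates for observed covariates (Balakrishnan, Kennedy, and Wasserman (2023)). Here the network adds $\tau^{s_j}$ to each nuisance error.

**Remark 3.** For $\Delta\le\log^2n$, the estimator does not use $R$, $\delta_1$, or $\delta_2$. At any fixed $\Delta>0$, displays (S2.1) and (S2.2) show that it is consistent whenever $m$ or $1/\theta$ lies in the $L^2$ closure of the linear functions. For a universal kernel, such as the Gaussian kernel, this includes every $m$.

## 4. Conclusion

We have determined how accurately a random dot product graph can correct a mean rating for selection on latent tastes. The network enters the answer through one number, the spectral resolution $\tau$.

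Three questions remain open. First, our constants depend on $\theta_L$, and we have not found the sharp rate when $\theta_L$ vanishes. Second, we use one product at a time. The lower bound persists when the other products are uninformative, but informative products could improve the rate. Third, Algorithm 1 is fast at bounded degree, but for large $\Delta$ we do not know whether the exact rate can be attained in polynomial time.

## Supplementary Material

Throughout, $n$ is sufficiently large.

### S1. Proof of Lemma 3.1

Since $S^{jj'}=S^{j'j}$, we may assume $\delta_{j'}\le\delta_j$. Put $B=1+\delta_{j'}/h$, $\alpha_j=V^*f_j$, and $\xi_{ik}=nM_{ik}/\Delta-\langle X_i,X_k\rangle$. Given the vertex variables, the $\xi_{ik}$ are independent and centered, with variances at most $n/\Delta$. We extend inner products bilinearly to complex vectors.

*Step 1: Resolvent bounds.* Let $w\in\mathcal C$, $z=w^2$, and $t\in[0,1]$. Both numbers $|w\pm\sqrt t|$ are at least $h$, and the larger is at least $(|w|^2+t)^{1/2}$. Since $|w|\ge h$,
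$$\frac{\sqrt t}{|z-t|}\le\frac1h,\qquad\frac t{|z-t|}\le1+\frac{|z|}{|z-t|}\le\frac{2|w|}h .$$
Let $G_z=(z-\Sigma)^{-1}$. The spectral theorem and (C4), with $s_{j'}\ge1/2$, give
$$\|\Sigma^{1/2}G_z\|\le\frac1h,\qquad\|\Sigma^{1/2}G_z\alpha_j\|\le\frac{C|w|}h,\qquad\|G_z\alpha_{j'}\|\le\frac{C(|w|+\delta_{j'})}h\le\frac{CB|w|}h.\tag{S1.1}$$

*Step 2: Expansion.* In (2.3), replace each $nM_{ik}/\Delta$ by $\langle X_i,X_k\rangle+\xi_{ik}$ and multiply out. Call the two choices signal edges and noise edges. Deleting the signal edges cuts a path into runs.

A run with one vertex enters the product linearly. It does so through $Z_jX$ if it is first, through $Z_{j'}X$ if it is last, and through $WX\otimes X$ otherwise. Split each such factor into its mean ($\alpha_j$, $\alpha_{j'}$, or $\Sigma$) and a centered part, and multiply out again.

A *block* is a run containing a noise edge, or a centered single vertex. The *shape* of a term records the number $b$ of blocks, their edge counts $a_1,\dots,a_b\ge0$ in order, and which ends of the path were replaced by their means. The terms with $b=0$ add up to $E\,S^{jj'}(p)$.

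Fix a shape with $b\ge1$, and put $a=\sum a_i$. It occurs only if $a+b\le\deg p+1$. There is a *gap* between consecutive blocks, and between an end replaced by its mean and the nearest block. A term of this shape is determined by the number of factors $\Sigma$ in each gap. A gap with $l$ such factors contains $l+1$ signal edges.

For a tuple $I$ of $a+b$ distinct vertices filling the blocks, let $\Phi_z(I)$ be the product obtained by placing $G_z$ in every gap. Let $U_z$ be the average of $\Phi_z(I)$ over $I$. Vertices replaced by their means drop out of the average in (2.3), and $G_z=\sum_{l\ge0}z^{-l-1}\Sigma^l$ for $|z|>1$. Hence the contribution of the shape to $S_k^{jj'}$ is the coefficient of $z^{-k}$ in $z^{-a}U_z$. Its contribution to $S^{jj'}(p)$ is therefore
$$\frac1{2\pi\mathrm i}\oint_{\mathcal C}p(w^2)\,w^{-2a}\,U_{w^2}\,\frac{dw}w.\tag{S1.2}$$
Here we have deformed a large circle to $\mathcal C$, which is allowed because the integrand is analytic off $[-1,1]$.

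*Step 3: Second moment of a shape.* The expectation of $\Phi_z(I)\overline{\Phi_z(I')}$ vanishes unless $I$ and $I'$ have the same noise edges. If they do, it still vanishes unless every centered single vertex of $I$ also occurs in $I'$. Thus $I'$ must arise from $I$ by permuting and reversing blocks. By the Cauchy–Schwarz inequality and $(n)_{a+b}\ge(n/2)^{a+b}$,
$$E|U_z|^2\le b!\,2^b(2/n)^{a+b}E|\Phi_z(I)|^2 .$$

In $E|\Phi_z(I)|^2$, the noise edges contribute at most $(n/\Delta)^a$. Centering in one vertex is an orthogonal projection, so we may then remove all the centerings. Next, integrate out the factors $W$, $Z_j$, and $Z_{j'}$ given the positions, using (C3). What remains is a chain of inner products, one for each gap.

If the right end was replaced by its mean, bound its factor by $\|G_z\alpha_{j'}\|$. Integrate the other factors from right to left, using
$$E|\langle y,X\rangle|^2\le\|\Sigma^{1/2}y\|^2/\theta_L .$$
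By (S1.1), each of the $b-1$ inner gaps contributes at most $1/(\theta_Lh^2)$, and a gap at the left end contributes at most $C|w|^2/h^2$. Since $|w|\ge h$, in every case
$$E|\Phi_z(I)|^2\le CB^2(|w|/h)^4(n/\Delta)^a(\theta_Lh^2)^{-(b-1)} .$$
Using $b!\le b^{b-1}$ and $|z|\ge h^2$, we obtain
$$E|z^{-a}U_z|^2\le\frac{CB^2|w|^4}{nh^4}\Big(\frac{4b}{\theta_Lnh^2}\Big)^{b-1}\Big(\frac2{\Delta h^4}\Big)^a\le\frac{CB^2|w|^4}{nh^4}\,16^{-b}\,4^{-a}.$$
The last step uses $b\le n^{1/3}+1$, $nh^2\ge\sqrt n$, and $\Delta h^4=8$.

*Step 4: Summation.* The sum of $4^{-b}2^{-a}$ over all shapes with $b\ge1$ is at most $4\sum_{b\ge1}4^{-b}2^b=4$. Minkowski's inequality, applied to (S1.2), proves the lemma. ∎

### S2. Proof of Theorem 3.1

#### S2.1 The case $\Delta>\log^2n$

Here $h\le1/2$ and $\ell\le2\log n\le2\sqrt\Delta$. Hence $J^{-2}\le Ch^2/\ell^2\le C\tau$. Also $\deg\widehat r\le Cn^{1/4}\log n\le n^{1/3}$.

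For $0\le s\le\kappa/2$ and $t\in[0,1]$, the properties of $q_J$ give $t^s|\widehat r(t)|\le J^{-2s}\le C\tau^s$. Split both $f_1$ and $f_2$ as in (C4), and apply this bound with $s=0,s_1,s_2,s_1+s_2$. The bias then satisfies
$$|\langle f_2,\widehat r(T)f_1\rangle|\le C\varepsilon(\tau).$$

For $w\in\mathcal C$, write $w/2=\sin(x+\mathrm iy)$. Then $|\sin x|\cosh y\le3/4$, so $|\cos x|\ge1/2$. Also $|\cos x\sinh y|\le h/2$, so $|y|\le h$. By (2.1),
$$|q_J(w^2/4)|\le\frac{e^{(2J+1)h}}{J|w|}\le Ce^{2c_0\ell}\frac h{|w|}.$$
Because $\kappa\ge3$, we have $\int_{\mathcal C}(h/|w|)^\kappa d\nu\le h\int_{\mathcal C}|w|^{-2}|dw|\le C$. Taking $c_0\le1/(16\kappa)$ gives $\int_{\mathcal C}|\widehat r(w^2)|d\nu\le Ce^{\ell/8}$.

Moreover, $\min(\delta_1,\delta_2)\le\varepsilon(\eta)^{1/2}\le(e^\ell/n)^{1/4}\le he^{\ell/4}$. Lemma 3.1 now yields $\operatorname{var}(\widehat\mu)\le Ce^{3\ell/4}/n$. Finally, $\tau\ge\eta\ell^{-3}$ implies
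$$1+n\varepsilon(\tau)^2\ge c\,e^\ell\ell^{-6(s_1+s_2)}\ge c\,e^{3\ell/4}.$$
The variance is therefore at most $C\{n^{-1}+\varepsilon(\tau)^2\}$.

#### S2.2 The case $\Delta\le\log^2n$

Here $\ell\asymp\log n$, $L\asymp J+1$, and $\sqrt\Delta\le CL$. Thus $\tau\asymp(J+1)^{-3}\ge c/\log^3n$. Also $h^{-2}\le\log n$ and $\nu(\mathcal C)\le C\log n$, so $1\in\mathcal A$.

*A comparison polynomial.* We claim that some $r_*\in\mathcal A$ satisfies
$$t^s|r_*(t)|\le C\tau^s\quad\text{for all }t\text{ in the spectrum of }T\text{ and all }0\le s\le\kappa/2.\tag{S2.1}$$
If $J=0$, take $r_*=1$. Otherwise, let $t_1,t_2,\dots$ be the eigenvalues of $T$. Fewer than $J$ of them exceed $1/J$, because $\operatorname{tr}(T)\le1$. Let $K=\lfloor J/h^2\rfloor$ if $h\le1$, and $K=0$ if $h>1$. Define
$$p(t)=q_J(Jt)\,(1-t/4)^K\prod_{t_l>1/J}(1-t/t_l),\qquad r_*=p^\kappa .$$
On the spectrum of $T$, we have $|p(t)|\le1$ and $\sqrt t\,|p(t)|\le J^{-3/2}$. This gives (S2.1). The degree of $r_*$ is admissible and $r_*(0)=1$, so it remains to bound $\|r_*\|_\nu$.

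Let $w\in\mathcal C$ and $x=|w|/h\ge1$. By (2.1),
$$|q_J(\sin^2\varphi)|\le e^{2J|\operatorname{Im}\varphi|}\le(1+2|\sin\varphi|)^{2J}.$$
The first and third factors of $p(w^2)$ therefore have a product of modulus at most
$$(1+2\sqrt J|w|)^{4J}\le x^{4J}(1+2\sqrt Jh)^{4J}.$$
If $h>1$, then $x\le2$. If $h\le1$, then $|w|\le2$, and
$$|1-w^2/4|^2=1-\frac{|w|^2}2+(\operatorname{Im}w)^2+\frac{|w|^4}{16}\le\exp\Big(h^2-\frac{|w|^2}4\Big).$$
In that case the second factor is at most $\exp(J/2-Jx^2/16)$. Since $x^4e^{-x^2/16}$ is bounded, in both cases $|p(w^2)|\le\{C(1+\sqrt Jh)\}^{4J}$, with $C$ absolute.

Now $Jh^2\le3\Delta^{-1/2}\log n$. For small $c_0$, it follows that
$$\log|r_*(w^2)|\le C\kappa J\log(e+\Delta^{-1/2}\log n)\le C\kappa c_0\log n\le\tfrac1{10}\log n .$$
Hence $\|r_*\|_\nu^2\le Cn^{1/5}\log n\le n^{1/4}$, which proves the claim.

*The selected polynomials.* Take a $\|\cdot\|_\nu$-orthonormal basis $(b_k)$ of the real polynomials of admissible degree. It has at most $C\log^2n$ elements. Put
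$$\Xi^2=\sum_{j,j'}\sum_{k,l}\{S^{jj'}(b_kb_l)-E\,S^{jj'}(b_kb_l)\}^2 .$$
Since $\int_{\mathcal C}|b_k(w^2)b_l(w^2)|d\nu\le1$, Lemma 3.1 gives $E\,\Xi^2\le C(\log n)^5/n$. By bilinearity and (2.4), simultaneously for all $r,r'\in\mathcal A$,
$$\big|S^{jj'}(rr')-\langle r(T)f_j,r'(T)f_{j'}\rangle+\langle f_j,f_{j'}\rangle\big|\le n^{1/4}\Xi .$$
Consequently, for every fixed $r\in\mathcal A$,
$$\|\widehat r_j(T)f_j\|^2\le\|r(T)f_j\|^2+2n^{1/4}\Xi,\qquad|\widehat\mu-\mu|\le\|\widehat r_1(T)f_1\|\,\|\widehat r_2(T)f_2\|+n^{1/4}\Xi .$$
If $|r|\le C$ on the spectrum of $T$, these inequalities imply
$$E(\widehat\mu-\mu)^2\le C\|r(T)f_1\|^2\|r(T)f_2\|^2+Cn^{-1/5}.\tag{S2.2}$$
By (S2.1) and (C4), $\|r_*(T)f_j\|\le C(\tau^{s_j}+\delta_j)$. Also $n^{-1/5}\le C\varepsilon(\tau)^2$, because $\tau\ge c/\log^3n$. Taking $r=r_*$ completes the proof. ∎

### S3. Proof of Theorem 3.2

#### S3.1 A circle of models

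Take an integer $1\le N\le n^{1/5}$ and $\lambda\in(0,1]$ such that
$$\rho:=\lambda\sqrt\Delta/(2N)\le1/2 .$$
Let $\Gamma$ be the $2N\times2N$ tridiagonal matrix with diagonal entries $1/2$ and adjacent entries $-1/4$. Its eigenvalues $\sin^2\{\pi k/(4N+2)\}$, $1\le k\le2N$, lie in $[(3N)^{-2},1]$.

Let $\bar v$ be the unit vector proportional to $(1,2,\dots,2N)$, and let $\bar u$ be the unit vector proportional to $(1,\dots,N,0,\dots,0)$. Then $\bar u^{\mathrm T}\bar v\ge8^{-1/2}$. For $1\le k\le N$, the vector $\Gamma^k\bar v$ is supported on the last $k$ coordinates. In $\mathbb R^{4N}$, put
$$\Lambda=\Gamma\oplus\Gamma,\qquad u=(\bar u,0),\qquad v_\varphi=(\bar v\cos\varphi,\bar v\sin\varphi),\qquad\dot v=dv_\varphi/d\varphi .$$
The construction rests on two orthogonality relations:
$$v_\varphi^{\mathrm T}\Lambda^k\dot v=0\quad(k\ge0),\qquad u^{\mathrm T}\Lambda^k\dot v=0\quad(1\le k\le N).\tag{S3.1}$$

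Let $Q(\sigma)\propto(1-|\sigma|^2)^N$ be a probability density on the unit ball of $\mathbb R^{4N}$. Its covariance matrix is $I/(6N+2)$. Set
$$X=(2^{-1/2},\ \lambda^{1/2}\Lambda^{1/2}\sigma/2),\qquad\text{so that}\qquad\langle X,X'\rangle=\frac12+\frac\lambda4\sigma^{\mathrm T}\Lambda\sigma'\in\Big[\frac14,\frac34\Big].$$

For $j=1,2$, let $H_j(x)=\gamma_jD_j(\sqrt Nx)$, where $D_j$ is either the identity or $\tanh$. The amplitudes $\gamma_j\in(0,1]$ are required to satisfy $|H_j|\le1/2$ on $[-1,1]$. Put $\theta_*=2\theta_L/(1+\theta_L)$, and define
$$\Pr(W=1,d\sigma)=\theta_*Q(\sigma)\,d\sigma,\qquad\Pr(W=0,d\sigma)=(1-\theta_*)\{1+H_2(u^{\mathrm T}\sigma)\}Q(\sigma)\,d\sigma .$$
Given $(\sigma,W)$, let $Y\in\{-1,1\}$ have mean $H_1(v_\varphi^{\mathrm T}\sigma)$. Then
$$f_1=H_1(v_\varphi^{\mathrm T}\sigma),\qquad f_2=\frac1{\theta_*}+\frac{1-\theta_*}{\theta_*}H_2(u^{\mathrm T}\sigma)\le\frac1{\theta_L},\tag{S3.2}$$
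and (C1)–(C3) hold. The target is $\mu(\varphi)=(1-\theta_*)E_Q\{H_1(v_\varphi^{\mathrm T}\sigma)H_2(u^{\mathrm T}\sigma)\}$. We claim that
$$\mu(0)=-\mu(\pi)\ge c\gamma_1\gamma_2.\tag{S3.3}$$

To see this, write $\sqrt Nu^{\mathrm T}\sigma=U_1$ and $\sqrt Nv_0^{\mathrm T}\sigma=aU_1+a'U_2$. Here $U_1,U_2$ are orthogonal coordinates of $\sqrt N\sigma$, $a\ge8^{-1/2}$, and $a^2+a'^2=1$. By symmetry in $U_1$,
$$E_Q\{D_1(aU_1+a'U_2)D_2(U_1)\}=\tfrac12E_Q\big[\{D_1(aU_1+a'U_2)-D_1(-aU_1+a'U_2)\}D_2(U_1)\big].$$
The integrand is nonnegative, and it is at least $cU_1^2$ on the disc $U_1^2+U_2^2\le1/2$. On this disc, the density of $(U_1,U_2)$ is $(3/\pi)\{1-(U_1^2+U_2^2)/N\}^{3N-1}\ge3/(8\pi)$. This proves (S3.3).

#### S3.2 The Fisher information

Let $P_\varphi$ be the law of the observed data $O$, which take finitely many values. Let $I(\varphi)$ be its Fisher information.

**Lemma S3.1.** *For all $\varphi$,* $\ I(\varphi)^{1/2}\le\sqrt{8n}\,\big(\gamma_1\gamma_2\rho^N+\sqrt N\,2^{-n^{1/4}}\big)$.

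*Proof.* We have
$$P_\varphi(O=o)=\int\prod_iQ(\sigma_i)\,l_i\prod_el_e\,d\sigma_1\cdots d\sigma_n,$$
where $e$ ranges over all pairs of vertices. For a rater, $l_i=\theta_*\{1+Y_iH_1(v_\varphi^{\mathrm T}\sigma_i)\}/2$. For a nonrater, $l_i=(1-\theta_*)\{1+H_2(u^{\mathrm T}\sigma_i)\}$. For $e=\{i,i'\}$, the Bernoulli likelihood $l_e$ is a constant plus $c_e\,\sigma_i^{\mathrm T}\Lambda\sigma_{i'}$, where $c_e=(2M_e-1)\Delta\lambda/(4n)$. Define
$$\zeta_i=\frac{W_iY_iH_1'(v_\varphi^{\mathrm T}\sigma_i)}{1+Y_iH_1(v_\varphi^{\mathrm T}\sigma_i)},\qquad\widetilde\zeta_i=\frac{(1-W_i)H_2'(u^{\mathrm T}\sigma_i)}{1+H_2(u^{\mathrm T}\sigma_i)},\qquad\chi_e=\frac{c_e}{l_e}.$$

A *trail* $\mathbf i=(i_0,\dots,i_k)$ is a walk in the complete graph that repeats no edge. Let $n_j$ be the number of occurrences of $i_j$ among $i_0,\dots,i_j$, and put
$$\psi_j=\frac{1-|\sigma_{i_j}|^2}{2(N+n_j)},\qquad\Pi_{\mathbf i}=\zeta_{i_0}\prod_{j<k}\psi_j\prod_{e\in\mathbf i}\chi_e .$$
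Summing over the trails of length $k$, define
$$A_k=\sum_{\mathbf i}\Pi_{\mathbf i}\,\sigma_{i_k}^{\mathrm T}\Lambda^k\dot v,\qquad B_k=\sum_{\mathbf i}\Pi_{\mathbf i}\,\psi_k\,\widetilde\zeta_{i_k}\,u^{\mathrm T}\Lambda^k\dot v .$$
The score of $P_\varphi$ is $E(A_0\mid O)$.

*Integration by parts.* We show that, for every $k\ge0$,
$$E(A_k\mid O)=E(A_{k+1}+B_k\mid O).\tag{S3.4}$$
For a smooth function $g$ on the closed unit ball, a vector $y$, and $a\ge0$,
$$\int(\sigma^{\mathrm T}y)(1-|\sigma|^2)^ag\,d\sigma=\frac1{2(a+1)}\int(1-|\sigma|^2)^{a+1}\,y^{\mathrm T}\nabla g\,d\sigma .$$
Fix $o$ and a trail, and multiply its summand in $A_k$ by the integrand of $P_\varphi(O=o)$. Each edge of the trail now contributes the constant $c_e$. The power of $1-|\sigma_{i_k}|^2$ is $a=N+n_k-1$.

Apply the identity in the variable $\sigma_{i_k}$, with $y=\Lambda^k\dot v$. This produces the factor $\psi_k$, and the derivative can fall on three kinds of factor.

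- If $i_k$ is a rater, its vertex factor depends on $\sigma_{i_k}$ only through $v_\varphi^{\mathrm T}\sigma_{i_k}$. This includes $\zeta_{i_0}$ when $i_k=i_0$. The derivative is zero by (S3.1).
- If $i_k$ is a nonrater, differentiating $l_{i_k}$ multiplies the integrand by $\widetilde\zeta_{i_k}u^{\mathrm T}y$. This gives the summand of $B_k$.
- For a pair $e=\{i_k,i\}$ not used by the trail, differentiating $l_e$ multiplies the integrand by $\chi_e\,\sigma_i^{\mathrm T}\Lambda y$. This gives the summand of $A_{k+1}$ for the trail extended to $i$.

Summing over trails proves (S3.4).

We have $B_0=0$ because $\zeta_i\widetilde\zeta_i=0$, and $B_1=\dots=B_N=0$ by (S3.1). Let $K=\lceil n^{1/4}\rceil$. Iterating (S3.4) and using Jensen's inequality gives
$$I(\varphi)^{1/2}\le(EA_K^2)^{1/2}+\sum_{N<k<K}(EB_k^2)^{1/2}.\tag{S3.5}$$

*Counting trails.* Given all the $(\sigma_i,W_i)$, the variables $\zeta_i$ and $\chi_e$ are independent and centered. The conditional variance of $\chi_e$ is at most $\Delta\lambda^2/n$, because the edge probability lies in $[\Delta/(4n),3/4]$. Also
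$$|\zeta_i|\le2\gamma_1\sqrt N,\qquad|\widetilde\zeta_i|\le2\gamma_2\sqrt N,\qquad0\le\psi_j\le1/(2N).$$
In particular, two summands are orthogonal unless their trails have the same starting vertex and the same edge set.

Consider the trails of length $k\le K$ in which exactly $j$ steps arrive at a vertex visited before. There are at most $k^{2j}n^{k+1-j}$ of them. A second trail with the same edge set has the same vertex set, so it also has $j$ such steps. It has a choice of next edge only at a vertex to which it must later return. It therefore makes at most $j$ choices, each among at most $k$ edges. Thus the number of contributing pairs is at most
$$n^{k+1}\sum_{j\ge0}(k^3/n)^j\le2n^{k+1}.$$
It follows that $EA_K^2\le8nN\rho^{2K}$ and $EB_k^2\le8n\gamma_1^2\gamma_2^2\rho^{2k}$. Insert these bounds in (S3.5) and use $\rho\le1/2$. ∎

The total variation distance between $P_0$ and $P_\pi$ is at most $\frac12\int_0^\pi I(\varphi)^{1/2}d\varphi$. By Lemma S3.1, it is at most $1/2$ whenever
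$$\sqrt n\,\gamma_1\gamma_2\,\rho^N\le1/10.\tag{S3.6}$$
Under (S3.6), Le Cam's two-point bound and (S3.3) show that every estimator has risk at least $c\gamma_1^2\gamma_2^2$ at $\varphi=0$ or at $\varphi=\pi$.

#### S3.3 Choice of the parameters

Take $N=\lceil L\rceil$ and $\lambda=N/(N+\sqrt\Delta)$, so that $1/\rho=2+2N/\sqrt\Delta$. Put $x=\ell/\sqrt\Delta$ and $y=\log(e+x)\le\sqrt{e+x}$. Since $N\ge\ell/y$,
$$1/\rho\ge2+2x/y\ge\sqrt{e+x}=e^{y/2},\qquad\text{and hence}\qquad\rho^N\le e^{-\ell/2}.$$

Let $\gamma_j=c_1\max(\tau^{s_j},\delta_j)$, for a small constant $c_1$. Take $D_j$ to be the identity if $\tau^{s_j}\ge\delta_j$, and $\tanh$ otherwise. Since $\sqrt N\tau^{s_j}\le\sqrt{N\tau}\le\sqrt2$, we have $|H_j|\le1/2$. Since $\tau\le\eta$, we have $\sqrt n\gamma_1\gamma_2\le c_1^2e^{\ell/2}$, and (S3.6) holds.

It remains to check (C4). The measure $\theta\,dF$ corresponds to $\theta_*Q\,d\sigma$. Thus $T1=\theta_*/2$, and the constant $1/\theta_*$ in (S3.2) equals $T^{s_2}g$ for some $g$ with $\|g\|\le R/2$. On linear functions of $\sigma$, the operator $T$ acts as $\theta_*\lambda\Lambda/\{4(6N+2)\}$. Its eigenvalues there are at least
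$$c\lambda/N^3=c/\{N^2(N+\sqrt\Delta)\}\ge c\tau .$$
If $D_j$ is the identity, the nonconstant part of $f_j$ therefore equals $T^{s_j}g$ with $\|g\|\le Cc_1\le R/2$. If $D_j=\tanh$, that part has norm at most $Cc_1\delta_j\le R\delta_j$. Hence (C4) holds, and $\mathcal R_n\ge c\,\varepsilon(\tau)^2$.

Finally, take $X\equiv2^{-1/2}$, $\theta\equiv\theta_*$, and $Y\in\{-1,1\}$ with mean $\pm c_1n^{-1/2}$. Both laws satisfy (C1)–(C4), and the Kullback–Leibler divergence between the laws of the data is at most $Cc_1^2$. Thus $\mathcal R_n\ge c/n$. Together with Theorem 3.1, this proves the theorem. ∎

### S4. Proof of Theorem 3.3

(a) The operator $T$ has $d$ nonzero eigenvalues, all in $[\theta_Lc_*,1]$, and $m$ lies in its range. Hence $\langle f_2,T^kf_1\rangle=\int t^kd\omega$ for all $k\ge0$. Here $\omega$ is a signed measure with at most $d$ atoms in that interval and total variation at most $\theta_L^{-1/2}$.

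Let $\widehat\omega$ minimize $\max_{1\le k\le2d}|\int t^kd\widehat\omega-S_k^{21}|$ over this compact class of measures. Estimate $\mu$ by $\widetilde\mu=\int d\widehat\omega$.

Let $r(t)=\prod(1-t/t')$, where $t'$ ranges over the atoms of $\omega$ and $\widehat\omega$. This polynomial has degree at most $2d$ and bounded coefficients. It satisfies $r(0)=1$ and $\int r\,d(\widehat\omega-\omega)=0$. Therefore
$$|\widetilde\mu-\mu|\le C\max_{1\le k\le2d}\Big|\int t^kd(\widehat\omega-\omega)\Big|\le2C\max_{1\le k\le2d}|S_k^{21}-E\,S_k^{21}| .$$
By Lemma 3.1, the right side has second moment $O(1/n)$.

(b) For the upper bound, let $t_0=C_1n^{-1/(8d)}$ and $r(t)=\prod_{t_l>t_0}(1-t/t_l)$, where the $t_l$ are the eigenvalues of $T$. For large $C_1$, we have $\|r\|_\nu^2\le Ct_0^{-2d}\le n^{1/4}$. Since $J\to\infty$, it follows that $r\in\mathcal A$. On the spectrum of $T$, $|r(t)|\le1$ and $t\,r(t)^2\le t_0$. Thus (S2.2) bounds the risk by $Cn^{-1/(8d)}$.

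For the lower bound, use Section S3.1 with $N=\lfloor(d-1)/4\rfloor\ge d/8$ and $\lambda=n^{-1/(2N)}$. Let $D_1$ be the identity, with $\gamma_1=c_1\sqrt\lambda$, and let $D_2=\tanh$, with $\gamma_2=1/2$. As in Section S3.3, $m$ is linear with $\|\beta\|\le R$. The quantity $\sqrt n\rho^N$ is constant and $\gamma_1\to0$, so (S3.6) holds. The risk is therefore at least $c\lambda\ge cn^{-4/d}$. ∎
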